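# Gaussian Tensor Ring Completion at Proportional Order and Rank: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor ring (TR) completion in the large system limit for which tensor generalized approximate message passing (TeG-AMP) was derived. The ring has independent Gaussian cores, unit-variance entries, order $d$, rank $r\asymp d$ and mode size $\log^2r\le N\le\mathrm{poly}(r)$. Uniformly random entries are observed in Gaussian noise of known standard deviation $\sigma\le\exp(r^{1/3})$. Put $L=(r/d)\log_+^2\sigma$. We give an algorithm that completes the ring with $e^{(1+\varepsilon)L}\mathrm{poly}(r)$ samples and operations. This is polynomial for noiseless data and for bounded noise, whereas unfolding methods need on the order of $N^{d/2}$ entries. Conversely, for even $N$ and $L\gg\log r$, any algorithm that achieves nontrivial error from $e^{(1-\varepsilon)L}$ samples solves learning parity with noise (LPN) in dimension $d$, with polynomial overhead. Assuming subexponential hardness of LPN, the exponent $L$ is therefore exact throughout the quasi-polynomial range.

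## 1 Introduction

### 1.1 Motivations

A tensor ring [2] describes $N^d$ entries by $dNr^2$ parameters. Li, Lan and Wang [1] proposed TeG-AMP to infer these parameters from partial, noisy observations. Their derivation uses an unusual limit, in which the order, ranks and mode sizes diverge together at fixed ratios. Their experiments, on small tensors, suggest large gains over unfolding in both sampling rate and noise tolerance, but no recovery guarantee is proved.

This limit raises two questions. The tensor is exponentially larger than its description, so can it be completed from polynomially many random entries in polynomial time? If so, how much noise can an efficient method tolerate?

### 1.2 Related Works

Guarantees for uniformly sampled rings [3, 4] work through unfoldings. Every unfolding has at least $N^{d/2}$ rows or columns, and a method that treats it as an unstructured low-rank matrix needs samples in most of them. Matrix products can be learned efficiently when the learner chooses the entries [5], which we do not allow. Cheng [6] learns random automata from one label per word, a different ensemble from ours. We know of no polynomial guarantee for random entries of a ring whose order and rank both grow.

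The closest work is that of Gomez-Leos and López [7]. They complete noiseless rank-one tensors by finding the magnitudes over $\mathbb R$ and the signs over $\mathbb F_2$. We keep this division, but at growing rank the magnitudes are a noncommutative problem.

Several other ideas are borrowed. Reconstructing operators from short marginals is the spectral method of Hsu, Kakade and Zhang [8], analyzed for finitely correlated states by Fanizza et al. [9] in terms of a singular value that we must bound here. Transfer operators of random matrix product states are known to be gapped [10], and long Gaussian products to have log-normal norms [11]. Solving parity equations on the most reliable observations is standard in decoding [12]. Our reduction converts bits into Gaussians in the spirit of rejection kernels [13].

### 1.3 Main Contributions

For Gaussian cores in the regime (1) below, we prove the following.

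1) Every slice of every core can be recovered, up to sign, scale and gauge, in time polynomial in $r$ and $\sigma$. The key step extracts a matrix from its symmetric square, given in an unknown basis.

2) The signs, and hence the tensor, can be recovered at cost $e^{(1+\varepsilon)L}\mathrm{poly}(r)$ when $\log\sigma\le r^{1/3}$. The exponent comes from a sharp tail estimate that holds for a single draw of the cores.

3) For even $N$ and $L\gg\log r$, improving the constant in this exponent would solve LPN. Unconditionally, algorithms that access the data only through approximate averages need exponentially many of them or exponential accuracy, even without noise. TeG-AMP accesses its data through averages.

## 2 Background and Problem Formulation

### 2.1 Tensor Ring Model

For $i\in\mathbb Z/d$ and $a\in[N]$, let the slices $A_i(a)\in\mathbb R^{r\times r}$ have independent $\mathcal N(0,1/r)$ entries, and set
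$$u_{\mathbf x}=\mathrm{Tr}\{A_1(x_1)\cdots A_d(x_d)\},\qquad \mathbf x\in[N]^d .$$
This is the simulation model of [1] with equal ranks and mode sizes, scaled so that $\mathbb Eu_{\mathbf x}^2=1$. Throughout, $r\to\infty$ and, for a fixed $C_0$,
$$C_0^{-1}\le\kappa:=d/r\le C_0,\qquad \log^2r\le N\le r^{C_0}.\tag{1}$$
Constants may depend on $C_0$, and on $\varepsilon$ where it appears. Logarithms are natural, and $\log_+\sigma=\log\max(\sigma,1)$.

We write $\mathbb E_{\mathbf x}$ and $\mathbb P_{\mathbf x}$ for averages over a uniform index with the cores fixed, and $\|f\|_p^p=\mathbb E_{\mathbf x}|f_{\mathbf x}|^p$. An *arc* $I$ is a run of consecutive sites. Its ordered product of slices is $P_I$, or $P_w$ when its indices form the word $w$. Put $s_I=\|P_I\|_F^2/r$.

A random quantity is *polynomially bounded* if, for every $J$, there is a $K$ such that it exceeds $r^K$ with probability at most $r^{-J}$ for large $r$. *Overwhelming* probability means $1-r^{-\omega(1)}$. We take union bounds over polynomially many such events without comment.

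### 2.2 Problem Formulation

A sample is a pair $(\mathbf x,v)$, where $\mathbf x$ is uniform, $v=u_{\mathbf x}+\sigma\xi$ and $\xi\sim\mathcal N(0,1)$. Samples are independent given the cores, and $\sigma$ is known. Observations are supplied to $\mathrm{poly}(r)$ bits. Running time includes the time to evaluate one entry of the estimate $\hat u$.

The norm $\|u\|_2$ is of constant order (Appendix A). We call $\hat u$ *nontrivial* if $\|\hat u-u\|_2^2\le\|u\|_2^2-1/r$. Define
$$L=\kappa^{-1}\log_+^2\sigma .$$

**Theorem 1 (Algorithm).** *Assume (1) and $0\le\sigma\le\exp(r^{1/3})$. For every $\varepsilon>0$ there are a constant $K$ and an algorithm that uses at most $r^Ke^{(1+\varepsilon)L}$ samples and operations and achieves $\|\hat u-u\|_2\le1/r$ with probability $1-o(1)$.*

In LPN of dimension $d$, one receives independent pairs $(b,y)$, with $b$ uniform in $\mathbb F_2^d$ and $y=\pm1$. The task is to distinguish uniform $y$ from $\mathbb E[y\mid b]=\frac12(-1)^{\langle\zeta,b\rangle}$ for an unknown $\zeta$. The best known running time is $2^{O(d/\log d)}$ [14].

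**Theorem 2 (Lower bound).** *Assume (1), let $N$ be even, let $\sqrt{\log r}\ll\log\sigma\le r^{1/3}$, and fix $\varepsilon>0$. Suppose an algorithm runs in time $\mathsf T$, uses at most $e^{(1-\varepsilon)L}$ samples, and is nontrivial with probability at least $1/2$. Then LPN of dimension $d$ can be distinguished with advantage $1/2-o(1)$ in time $\mathsf T\,r^{O(1)}$.*

Two consequences follow for even $N$, with hardness of LPN understood to hold for all large $d$.

- If LPN is hard for polynomial time, then completion is possible in polynomial time exactly when $\log_+\sigma=O(\sqrt{\log r})$.
- If LPN requires time $\exp(d^\gamma)$ for some $0<\gamma\le1$, then completion has complexity $e^{(1+o(1))L}$ whenever $\sqrt{\log r}\ll\log\sigma\le r^{\gamma/3}$. For $\sigma=r^\alpha$, this is $r^{(\alpha^2/\kappa+o(1))\log r}$.

## 3 Completion by Square Roots and Parities

### 3.1 Moments and Tails

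Let $\beta_k=\prod_{j=0}^{k-1}(1+2j/r)$. For $k\le\sqrt r$ we have $\beta_k^d=e^{\kappa k^2+O(k)}$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *Let $1\le k\le\sqrt r$ be an integer, let $I$ have $n$ sites, and put $M_k=\mathbb E_{\mathbf x}s_I^k$. Then*
$$\mathbb EM_k\le\beta_k^{n+1},\qquad \mathbb EM_k^{-1}\le(2k)^k\beta_k^{-n}e^{Ck^2/N},\qquad \mathbb Eu_{\mathbf x}^{2k}\le(2k)^k\beta_k^d .$$

**Lemma 4.** *For $\varepsilon\in(0,1)$ there is a $K$ such that the following hold whenever $K\sqrt{\log r}\le t\le2r^{1/3}$.*

*(a) $\mathbb P(|u_{\mathbf x}|\ge e^t)\le e^{-(1-\varepsilon)t^2/\kappa}$.*

*(b) With probability $1-o(1)$, for all $i$ and $a\ne b$, at least a fraction*
$$q=\frac1{2N}e^{-(1+\varepsilon)t^2/\kappa}$$
*of the indices $\mathbf x$ have $|u|\ge e^t/20$ both when $x_i$ is replaced by $a$ and when it is replaced by $b$.*

**Remark (Tails).** In this limit the entries have log-normal tails. The Gaussian approximation of $u_{\mathbf x}$ used in [1] is therefore not exact, even under the prior. The rare large entries are what our algorithm uses to overcome the noise.

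### 3.2 Local Second Moments

Let $\mathsf S(A)$ be the operator $X\mapsto AXA^T$ on $r\times r$ matrices, with the Frobenius inner product. It is multiplicative in $A$, has trace $(\mathrm{Tr}A)^2$, and preserves the space $\mathbb S$ of symmetric matrices, whose dimension is $D=r(r+1)/2$. Put
$$\Phi_i=\frac1N\sum_a\mathsf S(A_i(a)),\qquad \mathbf e=\mathbf I/\sqrt r,$$
and let $\Phi_I$ be the ordered product over an arc. If the window $W$ has complementary arc $I$, then
$$h(w):=\mathbb E_{\mathbf x}[u_{\mathbf x}^2\mid\mathbf x_W=w]=\mathrm{Tr}\{\mathsf S(P_w)\Phi_I\}.$$
With $n=\lfloor d/3\rfloor$, define the symmetric matrices $\rho_j=\Phi_{[j,j+n)}\mathbf e$ and $\lambda_j=\Phi_{[j-n,j)}^*\mathbf e$. Appendix B proves the following two lemmas.

**Lemma 5.** *For a window $W=[j,j')$ of $O(\log r)$ sites,*
$$h(w)=\gamma_W\langle\lambda_j,P_w\rho_{j'}P_w^T\rangle+2^{-n}R_w,$$
*where $\gamma_W>0$. The quantities $\gamma_W^{\pm1}$, $\|\rho_j\|_F^{\pm1}$, $\|\lambda_j\|_F^{\pm1}$ and $\max_w|R_w|$ are polynomially bounded.*

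**Lemma 6.** *Let $\ell=\lceil10\log r/\log N\rceil+1$. Fix a unit $\rho\in\mathbb S$ and an arc of $\ell$ sites. With overwhelming probability, every $X\in\mathbb S$ satisfies*
$$\sum_{w\in[N]^\ell}\langle X,P_w\rho P_w^T\rangle^2\ge4^{-\ell}\|X\|_F^2 .$$

Note that $\ell=o(\log r)$ and $N^\ell\le r^{10}N^2$. Windows of $2\ell+1$ sites thus carry only polynomially many words.

### 3.3 Taking the Square Root

Local moments reveal only the action of $\mathsf S(A_i(a))$ on $\mathbb S$, in unknown bases. To recover $A_i(a)$ itself we use the spectrum of $G_i=A_i(1)A_i(2)^{-1}$.

**Lemma 7.** *Almost surely, $G_i$ has distinct eigenvalues $\mu_1,\dots,\mu_r$. The following are polynomially bounded:*

*(a) $\|A_i(a)^{\pm1}\|$, and the condition number of a matrix of unit eigenvectors of $G_i$;*

*(b) $|\mu_{j_1}\mu_{j_2}\mu_{j_3}\mu_{j_4}-\mu_{k_1}\mu_{k_2}\mu_{k_3}\mu_{k_4}|^{-1}$, over all pairs of distinct multisets of indices;*

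*(c) $|y^TA_i(a)z|^{-1}$, over all unit left eigenvectors $y$ of $G_i$ and unit right eigenvectors $z$ of $G_{i+1}$.*

The proof is in Appendix C.

**Theorem 8 (Slices up to sign).** *Assume (1) and $e^{-\sqrt r}\le\eta\le1$. With $(r(1+\sigma)/\eta)^{O(1)}$ samples and operations, one can compute complex matrices $\hat A_i(a)$ with the following property. With probability $1-o(1)$, there are invertible $T_i$, scalars $c_i>0$ and signs $\chi_i(a)$ such that*
$$\big\|c_i^{-1}T_i\hat A_i(a)T_{i+1}^{-1}-\chi_i(a)A_i(a)\big\|_F\le\eta\quad\text{for all }i,a.\tag{2}$$

*Proof.* We work on the event that the bounds of Lemmas 5–7 hold with fixed exponents and that $\|u\|_4\le r$. Put $\delta=\eta r^{-K'}$, and write $\approx$ for equality up to $\delta r^{O(1)}$, with an exponent independent of $K'$. At the end we take $K'$ large. Note that $2^{-n}\le\delta$.

*Step 1: estimating windows.* The average of $N^{|W|}\mathbf 1\{\mathbf x_W=w\}(v^2-\sigma^2)$ is an unbiased estimate of $h(w)$. One sample has variance $O(N^{2|W|}(\|u\|_4^4+\sigma^4))$. By Chebyshev's inequality, the stated number of samples gives accuracy $\delta$ for all words on all windows of length $2\ell$ or $2\ell+1$.

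*Step 2: recovering symmetric squares.* Let $\mathsf O_i$ have rows $P_y^T\lambda_{i-\ell}P_y\in\mathbb S$, indexed by words $y$ on $[i-\ell,i)$. Let $\mathsf C_i$ have columns $P_z\rho_{i+\ell}P_z^T\in\mathbb S$, indexed by words $z$ on $[i,i+\ell)$. The matrices $\lambda_{i-\ell}$ and $\rho_{i+\ell}$ are independent of these sites. By Lemma 6 and its transpose, $\mathsf O_i$ and $\mathsf C_i$ have rank $D$, and their nonzero singular values and the reciprocals of these are polynomially bounded.

Arrange the estimates of $h(yz)$ into a matrix $\hat H_i$. Arrange those of $h(yaz)$, with $a$ at site $i$, into $\hat H_i(a)$. By Lemma 5,
$$\hat H_i\approx\gamma_i\mathsf O_i\mathsf C_i,\qquad \hat H_i(a)\approx\gamma_i'\mathsf O_i\,\mathsf S(A_i(a))\,\mathsf C_{i+1}.$$
Let $U_i,V_i$ contain the top $D$ left and right singular vectors of $\hat H_i$, and compute
$$\tilde{\mathsf S}_i(a)=(U_i^T\hat H_iV_i)^{-1}U_i^T\hat H_i(a)V_{i+1}.$$
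By Weyl's inequality, the inverse here is polynomially bounded. Hence so are the inverses of the two square factors $U_i^T\mathsf O_i$ and $B_i:=\mathsf C_iV_i$. With $c_i^2=\gamma_i'/\gamma_i$,
$$\tilde{\mathsf S}_i(a)\approx c_i^2B_i^{-1}\mathsf S(A_i(a))B_{i+1}.\tag{3}$$

*Step 3: selecting $r$ eigenvectors.* From now on $\mathbb S$ is complexified, and transposes are not conjugated. By (3),
$$\tilde{\mathsf S}_i(1)\tilde{\mathsf S}_i(2)^{-1}\approx B_i^{-1}\mathsf S(G_i)B_i.$$
The right side has eigenvalues $\mu_j\mu_k$ for $j\le k$. By Lemma 7(a,b), they are separated by an inverse polynomial and the eigenbasis is polynomially conditioned. The computed eigenvalues and spectral projectors therefore agree with the exact ones up to $\approx$.

Search for three distinct eigenvalues with $\nu'^2=\nu\nu''$, using half the lower bound from Lemma 7(b) as tolerance. This tests whether two multisets of four indices coincide. The only solutions are
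$$(\nu,\nu',\nu'')=(\mu_j^2,\ \mu_j\mu_k,\ \mu_k^2),\qquad j\ne k.$$
Fix one first term and call it $\mu_1^2$. The middle terms that occur with it are exactly $\mu_1\mu_2,\dots,\mu_1\mu_r$.

Let the columns of $\mathsf R_i$ be unit right eigenvectors for $\mu_1^2,\mu_1\mu_2,\dots,\mu_1\mu_r$. Let the rows of $\mathsf L_i$ be the corresponding left eigenvectors, scaled so that $\mathsf L_i\mathsf R_i=\mathbf I$. We can scale the eigenvectors $t_j$ of $G_i$, by complex factors polynomially bounded above and below, so that
$$B_i\mathsf R_i\approx\big(t_1t_1^T,\ \ t_1t_2^T+t_2t_1^T,\ \dots,\ t_1t_r^T+t_rt_1^T\big).$$
Put $T_i=(t_1,\dots,t_r)$. Then $\mathsf L_iB_i^{-1}$ is, up to $\approx$, the map that sends $X$ to the first column of $T_i^{-1}XT_i^{-T}$.

*Step 4: reading off the slices.* Compute $M=\mathsf L_i\tilde{\mathsf S}_i(a)\mathsf R_{i+1}$, and write $g=c_iT_i^{-1}A_i(a)T_{i+1}$. By (3), for all $j$ and all $k\ge2$,
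$$M_{j1}\approx g_{11}g_{j1},\qquad M_{jk}\approx g_{11}g_{jk}+g_{j1}g_{1k}.$$
Take either square root $z$ of $M_{11}$, and for $j,k\ge2$ set
$$\hat g_{11}=z,\quad \hat g_{j1}=\frac{M_{j1}}z,\quad \hat g_{1k}=\frac{M_{1k}}{2z},\quad \hat g_{jk}=\frac{M_{jk}-\hat g_{j1}\hat g_{1k}}z .$$
Lemma 7(c) makes $1/|g_{11}|$ polynomially bounded. Thus $z\approx\pm g_{11}$, and $\hat g\approx\pm g$ with the same sign. Taking $\hat A_i(a)=\hat g$ gives (2). ∎

### 3.4 Algorithm & Complexity

Let $\varepsilon<1$. By adding noise, we may assume $\tau:=\log\sigma\ge K_1\sqrt{\log r}$ for a large constant $K_1$. This increases $e^{L}$ by at most a polynomial factor. Define $t$ by $e^t=80\sigma\tau^2$, so that $t=(1+o(1))\tau$. Take $q$ from Lemma 4, and let $K_2$ be a large constant.

**Algorithm 1.**

1. Apply Theorem 8 with $\eta=r^{-4}e^{-K_2t}$. Put $\tilde u_{\mathbf x}=\mathrm{Tr}\prod_i\hat A_i(x_i)$.
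2. Draw $m=\lceil dN^2/q\rceil$ new samples, and keep those with $|v|\ge3\sigma\tau^2$.
3. By elimination over $\mathbb F_2$, find signs $\chi_i'(a)$ such that $\prod_i\chi_i'(x_i)=\mathrm{sign}(v\,\mathrm{Re}\,\tilde u_{\mathbf x})$ for every kept sample.
4. Multiply each $\hat A_i(a)$ by $\chi'_i(a)$. Rescale the resulting ring so that its norm equals an estimate of $\|u\|_2$ accurate to $r^{-2}$, and output its real part.

*Proof of Theorem 1.* Write $\chi(\mathbf x)=\prod_i\chi_i(x_i)$ and $f=\tilde u/\prod_ic_i$, and let $k=\lceil t\rceil$. By Lemma 3 and Markov's inequality, with probability $1-o(1)$ every arc has
$$(\mathbb E_{\mathbf x}\|P_I\|_F^{2k})^{1/2k}\le B:=\sqrt r\,e^{Ck}.$$
The matrices $T_i$ cancel in the trace. Expand $f-\chi u$ according to the set of sites that carry an error term from (2). A term with $j\ge1$ such sites is at most $\eta^j$ times the product of the Frobenius norms of $j$ disjoint, possibly empty, arcs. These norms are independent under $\mathbb P_{\mathbf x}$. Hence, for large $K_2$,
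$$\|f-\chi u\|_{2k}\le(1+\eta B)^d-1\le r^{-2}e^{-2t/\kappa}.\tag{4}$$

It follows that $\mathbb P_{\mathbf x}(|f-\chi u|>1)\le e^{-4t^2/\kappa}$, while $m\le e^{3t^2/\kappa}$ for large $K_1$. So with probability $1-o(1)$, all $m$ samples have $|f-\chi u|\le1$ and $|\xi|\le\tau^2$. Every kept sample then has $|u_{\mathbf x}|\ge2$ and $\mathrm{sign}\,v=\mathrm{sign}\,u_{\mathbf x}$. Thus $\chi$ solves the system in line 3. Moreover, every sample with $|u_{\mathbf x}|\ge e^t/20=4\sigma\tau^2$ is kept. Call such indices *heavy*.

Let $\chi'\ne\chi$ be another product of signs. Either $\chi'=-\chi$, or there are $i,a,b$ such that changing $x_i$ from $a$ to $b$ always reverses $\chi\chi'$. In both cases Lemma 4(b) gives
$$\mathbb P_{\mathbf x}\big(\mathbf x\text{ is heavy and }\chi'(\mathbf x)\ne\chi(\mathbf x)\big)\ge q/N .$$
The probability that some such $\chi'$ agrees with $\chi$ on all heavy samples is at most $2^{dN}e^{-mq/N}=o(1)$. Line 3 therefore recovers the function $\chi$.

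For line 4, averaging $v^2-\sigma^2$ estimates $\|u\|_2$ with $(r\sigma)^{O(1)}$ samples. The norm of a given ring is computed by multiplying its $r^2\times r^2$ transfer matrices. By (4), the final error is at most $3r^{-2}$.

The total cost is $r^{O(1)}(e^{O(t)}+m)\le r^{O(1)}e^{(1+2\varepsilon)L}$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

## 4 Lower Bound

*Proof of Theorem 2.* We may assume $\varepsilon<1$. Draw Gaussian cores, with tensor $u$, and put $\chi(\mathbf x)=(-1)^{\sum_i\zeta_ix_i}$. The tensor $\chi u$ has slices $(-1)^{\zeta_ia}A_i(a)$, so it follows our model for every $\zeta$. We simulate samples of $\chi u$ without knowing $\zeta$.

Given an LPN pair $(b,y)$, choose $\mathbf x$ uniformly subject to $x_i\equiv b_i\pmod2$. Since $N$ is even, $\mathbf x$ is uniform. In the planted case $\mathbb E[y\mid\mathbf x]=\chi(\mathbf x)/2$. Draw $z=|u_{\mathbf x}+\sigma\xi|$, and set
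$$\theta=\tanh(u_{\mathbf x}z/\sigma^2).$$
A true observation of $\chi u$ has absolute value distributed as $z$. Given this value, its sign has mean $\chi(\mathbf x)\theta$. If $|\theta|\le1/2$, output $\pm z$ with a sign of mean $2y\theta$. This reproduces the true conditional law. Otherwise output an arbitrary sign.

Let $\tau=\log\sigma$. We have $|\theta|\le1/2$ unless $|\xi|\ge\tau^2$ or $|u_{\mathbf x}|\ge\sigma/(4\tau^2)$. By Lemma 4(a), this exception has probability at most $e^{-(1-\varepsilon/2)L}$. The entire simulated data set is therefore within total variation $o(1)$ of a true one. Performing the simulation to $\mathrm{poly}(r)$ bits changes this negligibly.

Run the completion algorithm for $\mathsf T$ steps to obtain $\hat u$. Let a bar denote clipping to $[-r^2,r^2]$. By Lemma 3, $\|u\|_2^2-\|\bar u\|_2^2\le\|u\|_4^4/r^4\le1/(2r)$ with probability $1-o(1)$. Clipping is an odd contraction. So if $\hat u$ is nontrivial for $\chi u$, then
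$$2\,\mathbb E_{\mathbf x}[\bar{\hat u}\,\chi\bar u]\ge\|\bar u\|_2^2-\|\hat u-\chi u\|_2^2\ge1/(2r).$$

Now average $y\,\bar{\hat u}_{\mathbf x}\bar u_{\mathbf x}$ over $r^{12}$ new LPN pairs, choosing $\mathbf x$ as before. In the planted case, on the events above, its conditional mean is at least $1/(8r)$. For uniform $y$ its mean is zero. By Hoeffding's inequality, comparison with $1/(16r)$ has advantage $1/2-o(1)$. ∎

## 5 Discussions & Extension

### 5.1 Consequences for TeG-AMP

A statistical query [15] asks for $\mathbb E\phi(\mathbf x,v)$, where $|\phi|\le1$, and receives an answer within a given tolerance. The classical argument for parities applies to our model.

**Proposition 9.** *Assume (1), with any $\sigma\ge0$. For every algorithm making at most $N^{d/4}$ adaptive queries of tolerance $N^{-d/4}$, there is a valid oracle against which it is nontrivial with probability $o(1)$.*

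*Proof.* Multiply the slices by independent uniform signs, and condition on the original cores. The resulting signs $\chi(\mathbf x)$ are orthonormal random variables. Each query has value $\phi_0+\mathbb E_{\mathbf x}[\chi\psi]$, where $\phi_0$ and $\psi$ do not depend on $\chi$, and $|\psi|\le1$. The second term has second moment at most $N^{-d}$.

Let the oracle answer $\phi_0$ whenever this is valid. By Chebyshev's inequality and a union bound, with probability $1-N^{-d/4}$ the output equals the tensor $\hat u$ obtained from these answers alone. This tensor is independent of $\chi$. Its normalized squared correlation $(\mathbb E_{\mathbf x}[\hat u\chi u])^2/\|\hat u\|_2^2$ has mean at most $N^{-d}\max_{\mathbf x}u_{\mathbf x}^2$. With overwhelming probability the maximum is at most $r^29^d$, so the correlation is below $1/r$ with probability $1-o(1)$. ∎

TeG-AMP updates the cores through sums over the observed entries. Each summand is a function of one sample and the previous iterates. Proposition 9 thus excludes any guarantee for polynomially many iterations that survives perturbing these averages by $N^{-d/4}$ times the range of the summand. It does not address an analysis that relies on exact sample sums. Algorithm 1 avoids the obstruction in line 3, where it uses individual samples.

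### 5.2 The Barrier Is Computational

With unlimited time, $(r(1+\sigma))^{O(1)}$ samples suffice in the range of Theorem 1. Apply Theorem 8 with $\eta=r^{-K}$. For large $K$, the expansion leading to (4), taken with $k=2$, gives $\|f-\chi u\|_4\le r^{-2}$.

For each of the $2^{dN}$ sign patterns $\chi'$, estimate $\mathbb E[v\chi'(\mathbf x)\mathrm{Re}\,f_{\mathbf x}]$ by a median of $O(dN)$ means. The summands have variance $(r(1+\sigma))^{O(1)}$, so all estimates are simultaneously accurate to $r^{-4}$. The unknown positive scale of $f$ does not affect the maximizer. Since $\|\chi'f\|_2$ does not depend on $\chi'$, the maximizer has error $O(r^{-2})$, and line 4 restores the scale. For $\sigma=r^\alpha$, the statistical sample complexity is therefore polynomial, while efficient recovery conditionally needs quasi-polynomially many samples.

## 6 Conclusions

At proportional order and rank, Gaussian TR completion separates into two problems. The slices are recoverable up to sign at a cost polynomial in the rank and noise level. The signs form a parity problem, which becomes easy once the sample contains enough entries that exceed the noise. Such entries have frequency $e^{-(1+o(1))L}$, and under LPN this frequency determines the complexity.

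### Limitations and Future works

The polynomial factors are large, and we make no practical claim. The proofs assume Gaussian cores, equal ranks and equal mode sizes. Theorem 2 is a reduction from LPN and assumes even $N$. Bounded mode sizes, the regime $d\gg r$, and the best polynomial sample size for noiseless data are not treated.

## Appendix A: Derivation of Lemmas 3 and 4

### A.1 Derivation of Lemma 3

Let $g\sim\mathcal N(0,\mathbf I/r)$ be independent of the cores. Jensen's and Minkowski's inequalities give
$$s_I^k\le\mathbb E_g\|g^TP_I\|^{2k}\le(2k)^ks_I^k.\tag{5}$$
Let $P_j$ be the product over the first $j$ sites of $I$, and put
$$F_j=\beta_k^{-j-1}\,\mathbb E_{\mathbf x,g}\|g^TP_j\|^{2k},\qquad F_0=1.$$
Let $z$ be a chi-square variable with $r$ degrees of freedom, divided by $r$. Put $Y=z^k/\beta_k$, which has mean one, and let $\bar Y$ be the average of $N$ independent copies of $Y$.

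Given the first $j$ sites, $F_{j+1}/F_j$ is a weighted average, over unit vectors $y$, of
$$\frac1{N\beta_k}\sum_a\|y^TA(a)\|^{2k},$$
where the $A(a)$ are the slices at the next site. The weights depend only on the first $j$ sites, and each of these variables has the law of $\bar Y$. Hence $\mathbb EF_n=1$. Jensen's inequality also gives $\mathbb EF_n^{-1}\le(\mathbb E\bar Y^{-1})^n$.

For $k\le\sqrt r$, the chi-square moment formulas bound $\beta_k$, $\mathbb Ez^{8k}$ and $\mathbb Ez^{-2k}$ by constants. Together with $|z^k-1|\le k|z-1|\max(1,z^k)$, they give $\|Y-1\|_{L^4}\le Ck/\sqrt r$ and $\|Y^{-1}\|_{L^2}\le C$. Therefore
$$\mathbb E\bar Y^{-1}-1=\mathbb E\frac{(\bar Y-1)^2}{\bar Y}\le\|\bar Y-1\|_{L^4}^2\|Y^{-1}\|_{L^2}\le\frac{Ck^2}{rN}.$$
Since $n\le C_0r$, inequality (5) yields both bounds on $M_k$. For $I=\{2,\dots,d\}$, the entry $u_{\mathbf x}$ is conditionally $\mathcal N(0,s_I)$, which gives the third bound. ∎

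Given these $d-1$ sites, $\|u\|_2^2$ is an average of $N$ independent Gaussian quadratic forms, each with mean $M_1$ and variance at most $2M_1^2$. So $\|u\|_2$ is bounded away from zero and infinity in probability.

### A.2 Derivation of Lemma 4

For (a), apply Markov's inequality with $k=\lceil t/\kappa\rceil$. The resulting bound is $\exp(-t^2/\kappa+O(t\log t))$.

For (b), we first show that, with probability $1-o(1)$, every arc $I$ of $d-2$ sites satisfies
$$\mathbb P_{\mathbf x}(s_I\ge e^{2t})\ge e^{-(1+\varepsilon)t^2/\kappa}.\tag{6}$$
Put $j=\lceil\varepsilon t/(10\kappa)\rceil$ and $k=\lceil t/\kappa\rceil+j$. By Lemma 3 and Markov's inequality,
$$|\log M_p-\kappa p^2|\le\kappa j^2/4\quad\text{for }p=k-j,\ k,\ k+j,$$
except with probability $\exp(-\kappa j^2/4+o(k^2))$. For large $K$ this is at most $r^{-2}$, which permits a union bound over the $d$ arcs.

Write $X=\log s_I$. Then
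$$\mathbb E_{\mathbf x}[e^{kX};X<2\kappa(k-j)]\le e^{2\kappa j(k-j)}M_{k-j}\le e^{-\kappa j^2/2}M_k,$$
$$\mathbb E_{\mathbf x}[e^{kX};X>2\kappa(k+j)]\le e^{-2\kappa j(k+j)}M_{k+j}\le e^{-\kappa j^2/2}M_k.$$
At least half of $M_k$ therefore comes from the interval in between. Since $\kappa(k-j)\ge t$,
$$\mathbb P_{\mathbf x}(X\ge2t)\ge\tfrac12M_ke^{-2\kappa k(k+j)}\ge\tfrac12e^{-\kappa(k+j)^2},$$
which proves (6).

Now fix $i,a,b$, and condition on the sites of the arc $I$ complementary to $\{i,i+1\}$. Fix a word on $I$ with $s_I\ge e^{2t}$, and let $Q$ be its product. Except with probability $e^{-\Omega(r)}$, both $\|QA_i(a)\|_F^2$ and $\|QA_i(b)\|_F^2$ are at least $\|Q\|_F^2/4$.

Condition on site $i$ as well. For each value of $x_{i+1}$, the two entries of interest are centered Gaussians with variances at least $s_I/4$. Both exceed $\sqrt{s_I}/20$ in absolute value with probability at least $1/2$, independently over the $N$ values of $x_{i+1}$. A suitable value thus exists except with probability $2^{-N}+e^{-\Omega(r)}=r^{-\omega(1)}$.

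By Markov's inequality, with overwhelming probability at least half of the words with $s_I\ge e^{2t}$ have a suitable value. Combining this with (6) proves (b). ∎

## Appendix B: Derivation of Lemmas 5 and 6

Each slice has norm at most $3$, except with probability $e^{-r/2}$. When applying concentration inequalities, we replace a slice of larger norm by zero. This changes the expectations below by $e^{-\Omega(r)}$.

We use two results from [16]. First, an average of $N$ independent, identically distributed $r^2\times r^2$ matrices of bounded norm is within $1/8$ of its mean, except with probability $2r^2e^{-\Omega(N)}$. Second, let $F$ be a sum of independent positive semidefinite matrices of size at most $D$ and norm at most $R$. Let $m_-$ and $m_+$ be the extreme eigenvalues of $\mathbb EF$. Then
$$\mathbb P(\lambda_{\min}(F)\le m_-/2)\le De^{-m_-/8R},\qquad \mathbb P(\|F\|\ge x)\le D2^{-x/R}\quad(x\ge6m_+).\tag{7}$$

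### B.1 Derivation of Lemma 5

For any arc,
$$m_I:=\langle\mathbf e,\Phi_I\mathbf e\rangle=\mathbb E_{\mathbf x}s_I,\qquad \|\Phi_I\|\le rm_I.$$
By Lemma 3 with $k=1$, the quantities $m_I^{\pm1}$ are polynomially bounded. This gives the bounds on $\rho_j$ and $\lambda_j$.

Since $\mathbb E\Phi_i=\mathbf e\mathbf e^*$, with overwhelming probability $\|\Phi_i-\mathbf e\mathbf e^*\|\le1/4$ for all $i$. The two largest singular values of $\Phi_i$ then have product at most $1/2$. A product $\Psi$ over $n$ sites therefore has $\|\wedge^2\Psi\|\le2^{-n}$. For unit $X$ and $Y$, the expression
$$\langle\mathbf e,\Psi\mathbf e\rangle\langle X,\Psi Y\rangle-\langle X,\Psi\mathbf e\rangle\langle\mathbf e,\Psi Y\rangle$$
is a matrix element of $\wedge^2\Psi$. Consequently,
$$\Big\|\Psi-\frac{\Psi\mathbf e\mathbf e^*\Psi}{\langle\mathbf e,\Psi\mathbf e\rangle}\Big\|\le\frac{2^{-n}}{\langle\mathbf e,\Psi\mathbf e\rangle}.$$

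Apply this to the first $n$ sites $I_1$ and the last $n$ sites $I_2$ of the complementary arc $I=[j',j)$. We obtain
$$\Phi_I=\gamma_W\rho_{j'}\lambda_j^*+2^{-n}R,\qquad \gamma_W=\frac{m_I}{m_{I_1}m_{I_2}},$$
with $\|R\|$ polynomially bounded. Multiply by $\mathsf S(P_w)$, whose norm is at most $9^{|W|}=r^{O(1)}$, and take the trace. ∎

### B.2 Derivation of Lemma 6

For symmetric $X,Y$ and a Gaussian slice $A$, diagonalizing $X$ and $Y$ gives
$$\mathbb E\langle Y,AXA^T\rangle^2=r^{-2}\big[(\mathrm{Tr}X\,\mathrm{Tr}Y)^2+2\|X\|_F^2\|Y\|_F^2\big].$$
Let $\Pi$ be a fixed orthogonal projector of rank $k\ge1$ on $\mathbb S$, and put
$$F=\sum_{a=1}^N\mathsf S(A(a))\,\Pi\,\mathsf S(A(a))^*.$$
Then $\mathbb EF=(2kN/r^2)\mathrm{Id}+\alpha\mathbf e\mathbf e^*$ for some $\alpha\ge0$. Each truncated summand has norm at most $81$ and rank at most $k$. Set $\Lambda=\log^{3/2}r$, so that $\Lambda\le N^{3/4}$. The assertions in both cases below hold with overwhelming probability.

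*Case 1: $kN\ge\Lambda r^2$.* By (7), $F\succeq\mathrm{Id}$.

*Case 2: $kN<\Lambda r^2$.* Let $F'$ be the compression of $F$ to $\mathbf e^\perp$. By (7), $\|F'\|\le20\Lambda$. Its trace is a sum of $N$ independent variables in $[0,81k]$, each of mean $(1+o(1))k$. So $\mathrm{Tr}F'\ge kN/2$ by Hoeffding's inequality.

The rank of $F'$ is at most $kN$, so its eigenvalues below $1/4$ contribute at most $kN/4$ to the trace. Hence at least $kN/(80\Lambda)\ge kN^{1/5}$ eigenvalues are $1/4$ or more. By interlacing, the same holds for $F$. Thus $F\succeq\Pi'/4$ for a projector $\Pi'$ of rank at least $kN^{1/5}$.

Start from $\Pi=\rho\rho^*$ and apply this argument to the sites from right to left, conditioning on those already used. Case 2 cannot occur in all of the first $\ell-1$ steps, because $N^{(\ell-1)/5}\ge r^2>D$. Once Case 1 occurs it persists, because $DN\ge\Lambda r^2$. Each step loses a factor of at most $4$, which proves the lemma. ∎

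## Appendix C: Derivation of Lemma 7

We use the following consequence of [17, Theorems 1.6 and 1.7]. Suppose a real $r\times r$ matrix has independent entries with densities at most $r^{O(1)}$, and the eighth moment of its norm is at most $r^{O(1)}$. Then its eigenvector condition number and the reciprocal of its least eigenvalue gap are polynomially bounded. We also use the standard bound $\mathbb P(\|A^{-1}\|\ge x)\le r/x$ for a Gaussian slice [17, Theorem 1.4G].

*(a)* Write $A=A_i(1)$ and $A'=A_i(2)$. Condition on a singular value decomposition $A'=O_1\Sigma O_2^T$ with $\|\Sigma\|\le3$ and $\|\Sigma^{-1}\|\le r^{O(1)}$. Then
$$O_1^TG_iO_1=(O_1^TAO_2)\Sigma^{-1}$$
has independent Gaussian entries and satisfies the hypotheses above. This proves (a) and bounds the reciprocal of the gap. Normalizing the eigenvectors costs at most a polynomial factor.

*(b)* Fix $J$, and let $\theta$ be uniform on $[0,r^{-J-1}]$, independently of the slices. The laws of $(A,A')$ and $(A+\theta A',A')$ differ by at most $r^{-J}$ in total variation. It is thus enough to treat the second pair, whose eigenvalues are $\mu_j+\theta$.

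Condition on $A$ and $A'$. For distinct multisets $\mathcal J,\mathcal J'$ of size four, consider
$$p(\theta)=\prod_{j\in\mathcal J}(\mu_j+\theta)-\prod_{j\in\mathcal J'}(\mu_j+\theta).$$
Extract the common factors to write $p=p_0p_1$, with $p_0$ monic. For an index $j$ remaining in the first product, $|p_1(-\mu_j)|$ is a product of at most four eigenvalue gaps. Since $|\mu_j|$ is polynomially bounded, $p_1$ has a coefficient of modulus at least $r^{-K}$. The degrees are bounded, so the same holds for $p$ after increasing $K$.

The polynomial $p$ has degree at most three. By the Remez inequality, the set of $\theta\in[0,1]$ with $|p(\theta)|\le r^{-K}\delta^3$ has measure $O(\delta)$. Take $\delta=r^{-2J-10}$ and a union bound over the at most $r^8$ pairs of multisets. This proves (b).

*(c)* Multiply all slices at site $i$ on the right by one independent Haar orthogonal matrix $O$. This preserves their joint law and leaves $G_i$ and $G_{i+1}$ unchanged. The quantity of interest becomes $\mathrm{Tr}(OM)$, where
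$$M=zy^TA_i(a),\qquad \|M\|_F\ge\|A_i(a)^{-1}\|^{-1}.$$
The real or the imaginary part of $M$ has rank at most two and largest singular value $\varsigma_1\ge\|M\|_F/2$. The corresponding part of the trace is distributed as $\varsigma_1O_{11}+\varsigma_2O_{22}$.

The leading $2\times2$ block $X$ of $O$ has density proportional to $\det(\mathbf I-XX^T)^{(r-5)/2}$ on $\|X\|\le1$. This density is bounded by $Cr^2$. Hence
$$\mathbb P\big(|\mathrm{Tr}(OM)|\le\delta\varsigma_1\big)\le Cr^2\delta.$$
A union bound over the $r^2$ pairs of eigenvectors, together with (a), proves (c). ∎
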